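\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\mean}{E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Consistency of FastGCN: A Short Proof via Layer Removal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FastGCN, due to Chen, Ma, and Xiao, estimates the loss of a graph convolutional network by sampling vertices in every layer. Its main theorem asserts that, for a continuous activation and loss, the estimate converges almost surely as the sample sizes grow. The original proof takes the limits one at a time and passes them through integrals without justification. We take the limits in the opposite order. Each limit then removes one layer, and the theorem follows in a few lines with no added hypothesis. If the sizes grow simultaneously, the printed statement is false: we give a counterexample with one ReLU layer and the squared loss. A second short argument proves the simultaneous limit under an integrability condition that covers every finite graph, and every bounded kernel with integrable features.
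\end{abstract}

\section{Introduction}

A graph convolutional network (GCN) computes the embedding of a vertex from the embeddings of its neighbors~\citep{kipf}. After a few layers, one output may depend on most of the graph. FastGCN~\citep{fastgcn} limits this cost by treating layer $l$ as an integral over vertices and replacing the integral by an average over $t_l$ samples. The nonlinearities bias the resulting loss $L_{t_0,\ldots,t_M}$, so the method rests on consistency. Theorem~1 of \citet{fastgcn} states that, for a continuous activation $\sigma$ and a continuous loss function $g$,
\[
\lim_{t_0,\ldots,t_M\to\infty}L_{t_0,\ldots,t_M}=L\quad\text{almost surely},
\]
where $L$ is the exact loss.

The limit has several indices, and its meaning matters. The original proof treats it as an iterated limit, with the upper layers sent to infinity first. This produces integrals of approximate embeddings, and the proof infers their convergence from pointwise convergence of the integrands. That inference can fail.

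We start from the input layer. While the other sample sizes are fixed, the rest of the network is a continuous function of finitely many vectors, so no integral has to be exchanged with a limit. This proves the iterated form of the theorem under the printed hypotheses alone, for any depth and any vertex space.

One may also read the limit as a joint one, with no restriction on how the sizes grow. In that reading the printed hypotheses are insufficient, even when all sizes are equal (Section~\ref{sec:example}), so every proof must assume something more. We prove the joint limit under one integrability condition. For the normalized adjacency matrix of a GCN, it is enough that the input features have a finite mean.

\section{Related Work}

The closest work is the proof of \citet{fastgcn}, which is the only earlier proof of their theorem that we know. From it we keep the idea of applying the strong law of large numbers and continuity one layer at a time. \citet{chenluss} state a one-layer analogue for the gradient, with convergence in probability.

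A second group of papers compares networks on large random graphs with their continuous limits; see \citet{keriven} and \citet{cordonnier}. They use one vertex sample for all layers and obtain rates from concentration inequalities under Lipschitz-type assumptions. For nested Monte Carlo with fresh inner samples, \citet{rainforth} obtain rates in the Lipschitz case. They also prove a form of almost sure convergence along a suitable schedule of sample sizes, assuming that the inner error tends to zero in mean. We seek no rate and need only continuity of the nonlinearities.

Joint limits of averages are a classical subject. With one layer and no nonlinearity, the estimator is a two-sample $U$-statistic, and \citet{mcconnell} characterizes the kernels for which the joint strong law holds. Our proof of the joint limit bounds a varying error by its tail supremum. This device comes from the ergodic theorem for sequences of functions of \citet{maker}; see also \citet{breiman}. Lemma~\ref{lem:maker} is a version of that theorem for independent samples. We claim no novelty for it and include its proof.

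\section{Consistency through Layer Removal}

Let $(V,F,P)$ be a probability space of vertices. Fix a jointly measurable real kernel $\hat A$, a measurable row vector of features $h^{(0)}$, and parameter matrices $W^{(0)},\ldots,W^{(M-1)}$. Write $Pf=\int f\,dP$. The exact network and its loss are
\begin{equation}\label{eqn:exact}
h^{(l+1)}(v)=\sigma\Big(P\big[\hat A(v,\cdot)\,h^{(l)}W^{(l)}\big]\Big),
\qquad L=P\big[g(h^{(M)})\big].
\end{equation}
As is implicit in speaking of $L$, these integrals are taken to exist and be finite in the Lebesgue sense. For the inner ones, almost every $v$ suffices; we assign them the value zero elsewhere.

Let $u^{(l)}_j$, for $0\le l\le M$ and $j\ge1$, be independent vertices with law $P$, and put
\[
P^{(l)}_sf=\frac1s\sum_{j=1}^s f(u^{(l)}_j).
\]
For sample sizes $t=(t_0,\ldots,t_M)$, FastGCN sets $h^{(0)}_t=h^{(0)}$ and computes
\begin{equation}\label{eqn:sampled}
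h^{(l+1)}_t(v)=\sigma\Big(P^{(l)}_{t_l}\big[\hat A(v,\cdot)\,h^{(l)}_tW^{(l)}\big]\Big),
\qquad L_t=P^{(M)}_{t_M}\big[g(h^{(M)}_t)\big].
\end{equation}
Thus $h^{(l)}_t$ uses only the samples of the layers below $l$. We write $t\to\infty$ for $\min t\to\infty$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm.

The following is the consistency theorem in both readings. For part~(a), one observes that letting $t_0\to\infty$ leaves the FastGCN estimator of a network with one layer fewer. Proofs of the numbered statements are in the appendix.

\begin{theorem}\label{thm:main}
Let $g$ and $\sigma$ be continuous.
\begin{enumerate}
\item[(a)] Almost surely, all the following limits exist and
\[
\lim_{t_M\to\infty}\cdots\lim_{t_1\to\infty}\,\lim_{t_0\to\infty}L_t=L.
\]
\item[(b)] Suppose also that some measurable function $a$ satisfies
\begin{equation}\label{eqn:dom}
|\hat A(v,u)|\le a(u)\ \text{ for all } v,u,
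\qquad P\big[a\,(1+|h^{(0)}|)\big]<\infty.
\end{equation}
Then, almost surely, $L_t\to L$ as $t\to\infty$.
\end{enumerate}
\end{theorem}

The normalized adjacency matrix of \citet{kipf} has entries in $[0,1]$. For such a kernel one may take $a=1$, and \eqref{eqn:dom} says that $h^{(0)}$ is integrable. On a finite graph, where the training algorithm runs, \eqref{eqn:dom} holds for every kernel and all features.

Part~(b) follows by applying the next lemma once per layer.

\begin{lemma}[after \citealp{maker}]\label{lem:maker}
Fix $l$ and a measurable vector-valued function $f$ on $V$. For each $t$, let $f_t$ be a jointly measurable function of a vertex and of the samples of the layers below $l$. Suppose that, almost surely, $f_t\to f$ $P$-almost everywhere and $P[\sup_t|f_t|]<\infty$. Then $P^{(l)}_{t_l}f_t\to Pf$ almost surely as $t\to\infty$.
\end{lemma}

\subsection{Importance Sampling}

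To reduce variance, FastGCN draws the layers $l<M$ from another law $Q$ and weights each term by $r=dP/dQ$. Part~(b) extends to this estimator whenever $P\ll Q$. In those layers, replace $P$, $\hat A(v,u)$, and $a$ by $Q$, $\hat A(v,u)r(u)$, and $ar$. The integrals in \eqref{eqn:exact} and \eqref{eqn:dom} keep their values. The proof gives almost sure convergence of the embeddings at each fixed vertex, so its use of Fubini's theorem is valid for both $P$ and $Q$.

\subsection{Comparison with the Original Proof}

At each layer above the input, \citet{fastgcn} make two passages to the limit, of the form
\[
P^{(l)}_{t_l}f_t\ \longrightarrow\ Pf_t\ \longrightarrow\ Pf.
\]
The second needs some control of the integrands, which continuity does not supply. Moreover, the two passages together yield only an iterated limit. Neither of our proofs forms the middle quantity. Part~(a) handles finite sums until the integrand is exact, and needs no estimate at all. Part~(b) goes from the left side to the right side by one inequality, and uses \eqref{eqn:dom} only to find an integrable envelope.

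Under \eqref{eqn:dom}, the original order of limits is recovered too. Fix $1\le k\le M$ and $t_0,\ldots,t_{k-1}$, and condition on the layers below $k$. The remaining network has the bounded input $h^{(k)}_t$. By part~(b), or by the strong law if $k=M$, the joint limit $\Lambda_k$ of $L_t$ in $t_k,\ldots,t_M$ exists almost surely. Put $\Lambda_0=L$. A joint limit equals an iterated one when the inner limit exists, so $\Lambda_{k+1}\to\Lambda_k$ as $t_k\to\infty$ for every $k<M$.

\section{A Counterexample}\label{sec:example}

We now show that \eqref{eqn:dom} cannot be deleted from part~(b), and that the order of limits in part~(a) cannot in general be reversed. The example has many rare vertices. When one of them is sampled, its empirical frequency far exceeds its probability, and the squared loss amplifies the discrepancy.

\begin{proposition}\label{prop:example}
There is a network on a countable vertex set, with $M=1$, $\sigma(x)=\max\{x,0\}$, and $g(x)=x^2$, such that every integral in \eqref{eqn:exact} converges absolutely and $L=1$, but for $n=2^{5k}$, almost surely,
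\[
L_{n,n}\to\infty
\qquad\text{and}\qquad
\lim_{t_1\to\infty}L_{n,t_1}\to\infty
\qquad\text{as }k\to\infty.
\]
One may choose either $\hat A$ to be the identity matrix or $h^{(0)}$ to be constant.
\end{proposition}

Hence the joint limit can fail even in probability, and a bound on the kernel alone or on the features alone does not restore it. The identity matrix is the GCN normalization of a graph without edges, so the example lies within the original model.

\section{Conclusions}

Taking the sample sizes to infinity from the input upward reduces the consistency of FastGCN to the strong law and the continuity of a finite computation. The joint limit is false under continuity alone. For bounded kernels with integrable features, and more generally under \eqref{eqn:dom}, it follows from Maker's tail supremum argument. Condition~\eqref{eqn:dom} is sufficient, and we do not claim that it is necessary for a given network. A characterization for nonlinear networks, in the spirit of \citet{mcconnell}, is a natural further question.

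\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We induct on $M$. The case $M=0$ is the strong law for $g(h^{(0)})$. Let $M\ge1$. For almost every $v$, the strong law and the continuity of $\sigma$ give $h^{(1)}_t(v)\to h^{(1)}(v)$ almost surely as $t_0\to\infty$. The vertices $u^{(1)}_j$ have law $P$ and are independent of layer $0$, so by Fubini's theorem this convergence holds almost surely at all of them.

For fixed $t_1,\ldots,t_M$, the loss $L_t$ depends on $t_0$ only through the vectors $h^{(1)}_t(u^{(1)}_j)$, $j\le t_1$, and it is continuous in them. Therefore $\lim_{t_0\to\infty}L_t$ is the estimator of the $(M-1)$-layer network with input $h^{(1)}$. The exact loss of that network is again $L$, and the induction hypothesis applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:maker}]
Condition on the layers below $l$. The $f_t$ become deterministic, and the samples of layer $l$ remain independent with law $P$. The functions $d_N=\sup_{\min t\ge N}|f_t-f|$ tend to zero and are at most $2\sup_t|f_t|$, almost everywhere. Hence $Pd_N\to0$ by dominated convergence. For $\min t\ge N$,
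\[
\big|P^{(l)}_{t_l}f_t-Pf\big|\le P^{(l)}_{t_l}d_N+\big|P^{(l)}_{t_l}f-Pf\big|.
\]
By the strong law for the integrable functions $f,d_1,d_2,\ldots$, almost surely the right side tends to $Pd_N$ as $t\to\infty$, for every $N$. Let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We may assume $M\ge1$. Almost surely the averages $P^{(0)}_s[a|h^{(0)}|]$ and $P^{(l)}_sa$ converge as $s\to\infty$, so they have a common finite random bound $K$. The argument of $\sigma$ in \eqref{eqn:sampled} then has norm at most $K\|W^{(0)}\|$ for $l=0$, and at most $K\|W^{(l)}\|\sup_{t,u}|h^{(l)}_t(u)|$ for $l\ge1$. Continuous maps are bounded on closed balls. Thus, almost surely, $h^{(1)}_t,\ldots,h^{(M)}_t$ and $g(h^{(M)}_t)$ are in turn bounded, uniformly in $t$ and the vertex. With \eqref{eqn:dom}, this gives $P[\sup_t|f_t|]<\infty$ in both uses of Lemma~\ref{lem:maker} below.

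Suppose that, almost surely, $h^{(l)}_t\to h^{(l)}$ almost everywhere; this is trivial for $l=0$. For each fixed $v$, the lemma with $f_t=\hat A(v,\cdot)h^{(l)}_tW^{(l)}$ and the continuity of $\sigma$ give $h^{(l+1)}_t(v)\to h^{(l+1)}(v)$ almost surely. By Fubini's theorem, the supposition holds for $l+1$. It therefore holds for $M$, and the lemma with $f_t=g(h^{(M)}_t)$ gives $L_t\to L$ almost surely.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Let $V$ be the disjoint union of blocks $B_1,B_2,\ldots$, where $B_k$ has $2^{7k}$ vertices $u$, each of probability $p(u)=2^{-8k}$. The total mass is $\sum_k2^{-k}=1$. Take $W^{(0)}=1$ and
\[
\hat A(v,u)=\mathbf 1_{\{v=u\}},\qquad h^{(0)}(u)=1/p(u).
\]
Only the product $\hat A(v,u)h^{(0)}(u)$ matters, so one may equally move the factor $1/p(u)$ into the kernel and take $h^{(0)}=1$. In either case $h^{(1)}=1$ and $L=1$, whereas
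\[
h^{(1)}_t(v)=\frac{\#\{j\le t_0:u^{(0)}_j=v\}}{t_0\,p(v)}.
\]

Fix $k$, and put $t_0=n=2^{5k}$ and $p=2^{-8k}$. Let $S_k$ be the set of vertices of $B_k$ that occur among the first $n$ samples of layer $0$. On $S_k$ we have $g(h^{(1)}_t)\ge(np)^{-2}=2^{6k}$.

A vertex of $B_k$ lies in $S_k$ with probability $1-(1-p)^n\ge np/2$, since $np\le1$. Hence $\mean|S_k|\ge2^{4k-1}$. The indicators of two such events have covariance $(1-2p)^n-(1-p)^{2n}\le0$, so $\var|S_k|\le\mean|S_k|$. By Chebyshev's inequality,
\[
\Pr\big\{|S_k|<2^{4k-2}\big\}\le 4/\mean|S_k|\le2^{3-4k}.
\]
When $|S_k|\ge2^{4k-2}$, we have $P(S_k)\ge2^{-4k-2}$. In that case, conditionally on layer $0$, the first $n$ samples of layer $1$ all miss $S_k$ with probability at most $\exp(-nP(S_k))\le\exp(-2^{k-2})$.

Both failure bounds are summable in $k$. By the Borel--Cantelli lemma, almost surely for all large $k$, we have $P(S_k)\ge2^{-4k-2}$ and one of the first $n$ samples of layer $1$ lies in $S_k$. For those $k$,
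\[
L_{n,n}\ge\frac{2^{6k}}{n}=2^k,
\qquad
\lim_{t_1\to\infty}L_{n,t_1}=P\big[g(h^{(1)}_t)\big]\ge2^{6k}P(S_k)\ge2^{2k-2}.
\]
The limit in $t_1$ is given by the strong law, applied conditionally on layer $0$ to the finitely supported function $g(h^{(1)}_t)$.
\end{proof}

\end{document}
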